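\documentclass{amsart}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mU}{{\bf U}}
\newcommand{\mW}{{\bf W}}
\newcommand{\mA}{{\bf A}}
\newcommand{\mB}{{\bf B}}
\newcommand{\mI}{{\bf I}}

\numberwithin{equation}{section}
\title[A corrected almost sure CLT for weighted sums]{A short proof of a
corrected almost sure central limit theorem for empirical measures of
weighted sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The almost sure central limit theorem for weighted sums that Bercu and
Bryc stated in 2006, and withdrew in 2022, is false as stated. We give
two counterexamples and a short self-contained proof of a corrected
version. Apply an $r_n\times n$ matrix to independent standardized random
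variables with uniformly bounded third moments. If $r_n\to\infty$, and
the entries and the errors in the orthonormality of the rows tend to zero
uniformly, then the empirical CDF of the resulting sums tends to the
normal CDF in probability. It does so almost surely if, moreover, $1/r_n$
and these errors are $o(1/\log n)$, and the largest root mean square of a
column is bounded by a nonincreasing sequence with summable cubes.
Neither added condition can be omitted.

The corrected theorem still applies to periodograms, to circulant and
reverse circulant matrices, and to random orthogonal matrices.
\end{abstract}

\maketitle

\section{Results}

Massey, Miller and Sinsheimer \cite{MMS} showed by the method of moments
that, for standardized i.i.d.\ variables with all moments finite, the
empirical distribution of the discrete cosine transform is asymptotically
normal with probability one. Bercu and Bryc \cite[Theorem 1.1]{BB06}
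stated an extension to general weights and to variables with three
moments, and later withdrew its journal version \cite{BB07,BB22}.
\emph{This extension cannot be proved at full strength, because it is
false.} We show this by two examples. We then prove its conclusion under
two added conditions, one for each example.

Throughout, $X_1,X_2,\dots$ are independent real random variables such
that
\begin{equation}\label{X}
E X_j=0,\qquad E X_j^2=1,\qquad \sup_j E|X_j|^3<\infty .
\end{equation}
Fix $d\geq1$. Let $\mU^{(n)}=[u_{k,j}^{(n)}]$ be a nonrandom $r_n\times n$
array of vectors in $\RR^d$. Writing each vector as a column, we regard
$\mU^{(n)}$ as a real $dr_n\times n$ matrix. Put
\[
S_{n,k}=\sum_{j=1}^n u_{k,j}^{(n)}X_j,\qquad
F_n(x)=\frac1{r_n}\sum_{k=1}^{r_n}1_{\{S_{n,k}\leq x\}},\quad x\in\RR^d,
\]
where the inequality is coordinatewise. With $\Phi$ the standard normal
CDF, let
\[
D_n=\sup_{x\in\RR^d}\left|F_n(x)-\Phi(x_1)\cdots\Phi(x_d)\right|.
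\]
Let $\eps_n$ be the largest absolute value of an entry of
$\mU^{(n)}(\mU^{(n)})^T-\mI$. We measure the weights by
\[
\alpha_n=\max_{k,j}|u_{k,j}^{(n)}|,\qquad
\beta_n=\max_j\Big(\frac1{r_n}\sum_{k=1}^{r_n}|u_{k,j}^{(n)}|^2\Big)^{1/2},
\qquad \gamma_n=\frac1{r_n}+\eps_n .
\]
Here $|\cdot|$ is the Euclidean norm. The operator norm satisfies
$\|\mU^{(n)}\|^2\leq 1+dr_n\eps_n$, so
\begin{equation}\label{norm}
\beta_n\leq\alpha_n,\qquad
\beta_n^2\leq \|\mU^{(n)}\|^2/r_n\leq d\gamma_n .
\end{equation}

In this notation, the two parts of \cite[Theorem 1.1]{BB06} assert, for
$d=1$ and $d=2$, that $D_n\to0$ almost surely whenever
\begin{equation}\label{BB}
r_n\nearrow\infty,\qquad
\alpha_n+\eps_n\leq\frac{C}{(\log(1+r_n))^{1+\delta}}
\quad\text{for some } C,\delta>0 .
\end{equation}
The following is the corrected statement. Its first part holds, in
particular, under \eqref{BB}.

\begin{theorem}[Corrected almost sure CLT]\label{T1}
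Assume \eqref{X}, and suppose that $\alpha_n\to0$ and $\gamma_n\to0$.
\begin{enumerate}
\item[(i)] Then $D_n\to0$ in probability.
\item[(ii)] If in addition
\begin{gather}
\gamma_n\log n\to0,\label{A}\\
\beta_n\leq b_n\ \text{ for a nonincreasing sequence with }\
\sum_n b_n^3<\infty,\label{B}
\end{gather}
then $D_n\to0$ with probability one.
\end{enumerate}
\end{theorem}

Condition \eqref{A} follows from \eqref{BB} if $r_n$ grows at least like
a positive power of $n$. Condition \eqref{B} keeps a single large $X_j$
from moving most of the sums at once. By \eqref{norm}, it holds if
$\alpha_n=O(n^{-\kappa})$ for some $\kappa>1/3$. Both conditions hold if
$\gamma_n=O(n^{-\kappa})$ for some $\kappa>2/3$.

Each of the next two propositions disproves \cite[Theorem 1.1]{BB06}. The
first refutes both of its parts, with normal variables and exactly
orthonormal rows. The second shows that taking many rows does not restore
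the statement.

\begin{proposition}\label{P1}
Let $d\in\{1,2\}$, let the $X_j$ be i.i.d.\ $N(0,1)$, and let
$r_n=\lceil\frac14\log_2n\rceil$ for $n\geq2$. There are weights with
$\eps_n=0$ and $\alpha_n\leq2n^{-3/8}$ such that, with probability one,
$F_n(0)=0$ for infinitely many $n$. These weights satisfy \eqref{BB},
\eqref{B} and $\gamma_n\log n=O(1)$.
\end{proposition}

\begin{proposition}\label{P2}
Let $d=1$ and $r_n=n$. Suppose that $n^{-1/2}\leq b_n\leq n^{-1/4}$ and
$\sum b_n^3=\infty$. There are variables satisfying \eqref{X}, and weights
with $\alpha_n\leq\sqrt2\,b_n$, $\beta_n=b_n$ and $\gamma_n=b_n^2$, such
that
\[
\liminf_{n\to\infty}F_n(0)\leq\Phi(-1)\quad\text{with probability one.}
\]
These weights satisfy \eqref{BB} and \eqref{A}. For $b_n=n^{-1/4}$ the
variables can be taken i.i.d.
\end{proposition}

Thus $o(1)$ cannot be weakened to $O(1)$ in \eqref{A}. The choice
$b_n=n^{-1/3}$ shows that the exponents $1/3$ and $2/3$ above are best
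possible. We do not claim that \eqref{A} and \eqref{B} are necessary for
each particular choice of weights and variables.

The second moment estimate \cite[Lemma 2.2]{BB06} is valid, and already
gives convergence in probability under \eqref{BB}. The gap is in the next
step, where a strong law of Lyons \cite{Lyons} for averages of a single
sequence is applied to summands that change with $n$. We have seen only
the abstract of the one-page erratum \cite{BB22}, and claim no priority
for this observation or for the existence of counterexamples.

The closest valid argument that we know is due to Meckes
\cite[Theorem 2]{Meckes}. He treats Fourier weights and variables that
are bounded or satisfy a quadratic transportation cost inequality. He
combines a multivariate CLT with concentration of measure, using
Talagrand's inequality in the bounded case. We use the same Lipschitz
bound for averages of a test function, but need concentration only for
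normal variables. One application of Lindeberg's replacement method then
transfers both the limit and the tail bound to the $X_j$. No CLT,
characteristic functions or moment counting are needed.

These tools are known. Replacement for general smooth functions is
developed by Chatterjee \cite{Chatterjee}, and for ratios of Laplace
transforms of sums by Eichelsbacher and L\"owe \cite{EL}. Removing large
summands before taking exponential moments is the device of Fuk and
Nagaev \cite{FN}. The Gaussian bound, whose proof we include, is due to
Maurey and Pisier \cite{Pisier}.

Theorem \ref{T1} and the propositions are proved in Section
\ref{Proofs}. First we check that the theorem covers the three
applications for which \cite[Theorem 1.1]{BB06} was intended.

\subsection{Application to periodograms}
Let $I_n(\lambda)=n^{-1}|\sum_{j=1}^ne^{-ij\lambda}X_j|^2$. For earlier
results on the empirical distribution of its ordinates, see
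\cite{CH,FL,KM}.

\begin{corollary}\label{C1}
Assume \eqref{X}. If $r_n<n/2$ and $r_n/\log n\to\infty$, then with
probability one
\[
\sup_{x\geq0}\Big|\frac1{r_n}\sum_{k=1}^{r_n}
1_{\{I_n(2\pi k/n)\leq x\}}-(1-e^{-x})\Big|\to0 .
\]
\end{corollary}

\begin{proof}
Take $d=2$ and
$u_{k,j}^{(n)}=\sqrt{2/n}\,(\cos(2\pi jk/n),\sin(2\pi jk/n))$. Then
$\eps_n=0$ and $\alpha_n=\sqrt{2/n}$, so Theorem \ref{T1}(ii) applies. We
have $I_n(2\pi k/n)=|S_{n,k}|^2/2$. The continuous map $z\mapsto|z|^2/2$
carries the standard normal law on $\RR^2$ to the standard exponential
law, whose CDF is continuous.
\end{proof}

\subsection{Application to circulant and reverse circulant matrices}
For $0\leq i,j<n$, let
\[
[\mA_n]_{i,j}=X_{1+\min(|i-j|,\,n-|i-j|)},\qquad
[\mB_n]_{i,j}=X_{1+((i+j)\bmod n)} .
\]
The two limit laws below were identified by Bose and Mitra \cite{BM}.

\begin{corollary}
Assume \eqref{X}. With probability one, the spectral measures of
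$\mA_n/\sqrt n$ and $\mB_n/\sqrt n$ converge weakly to $N(0,1)$ and to
the law with density $|x|e^{-x^2}$, respectively.
\end{corollary}

\begin{proof}
Let $r_n=\lfloor(n-1)/2\rfloor$. The discrete Fourier basis gives all but
at most two eigenvalues of each matrix as $r_n$ pairs, indexed by
$1\leq k\leq r_n$. For $\mB_n/\sqrt n$ the pair is
$\pm\sqrt{I_n(2\pi k/n)}$, and we use Corollary \ref{C1}. For
$\mA_n/\sqrt n$ it consists of two copies of
\[
n^{-1/2}\sum_{0\leq j\leq n/2}p_j\cos(2\pi jk/n)X_{j+1},
\]
where $p_j=1$ for $j\in\{0,n/2\}$ and $p_j=2$ otherwise. Since
$p_j^2=2p_j$ except at these indices, orthogonality of the cosines gives
$\eps_n\leq2/n$. Also $\alpha_n\leq2/\sqrt n$, so Theorem \ref{T1}(ii)
applies.
\end{proof}

\subsection{Application to random orthogonal matrices}

\begin{corollary}
Assume \eqref{X}, and take $d=1$, $r_n=n$. Let each $\mU^{(n)}$ be Haar
distributed on $O(n)$, with the sequence $(\mU^{(n)})$ independent of
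$(X_j)$. Then $D_n\to0$ with probability one.
\end{corollary}

\begin{proof}
Here $\gamma_n=1/n$ and $\beta_n=n^{-1/2}$. A coordinate of a uniform
point on the unit sphere of $\RR^n$ has eighth moment at most $105/n^4$.
Hence $\sum_nE\alpha_n^8<\infty$, and $\alpha_n\to0$ almost surely. Apply
Theorem \ref{T1}(ii) conditionally on the matrices.
\end{proof}

\section{Proofs}\label{Proofs}

\subsection{Proof of Theorem \ref{T1}}
Let $G=(G_1,\dots,G_n)$ be a standard normal vector independent of
$X=(X_1,\dots,X_n)$. Fix $M\geq2$ with $E|X_j|^3\leq M$ for all $j$, and
note that $E|G_j|^3\leq M$ as well. The first lemma replaces one variable
at the cost of a factor close to $1$.

\begin{lemma}\label{L1}
Let $h\in C^3(\RR)$ satisfy $|h'|\leq c$, $|h''|\leq c^2$ and
$|h'''|\leq\alpha c^2$, where $\alpha\geq0$ and $0\leq c\leq\beta$. Let
$\eta>0$ and $\theta\geq1$, with $\theta\beta^2\leq1$, and put
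$K=\theta\alpha+\theta^3\beta e^{\theta\eta}$. Then
\[
E\big(e^{\theta h(X_j)}1_{\{c|X_j|\leq\eta\}}\big)
\leq(1+4MKc^2)\,Ee^{\theta h(G_j)} .
\]
\end{lemma}

\begin{proof}
We may assume that $h(0)=0$. Put $y=\theta h(x)$, so that
$|y|\leq\theta c|x|$, and let
\[
q(x)=1+\theta\big(h'(0)x+\tfrac12h''(0)x^2\big)+\tfrac12\theta^2h'(0)^2x^2 .
\]
Taylor's formula gives
$|h(x)^2-h'(0)^2x^2|\leq\frac12c^2x^2\cdot2c|x|$, and hence
\[
\big|1+y+\tfrac12y^2-q(x)\big|
\leq\big(\tfrac16\theta\alpha+\tfrac12\theta^2c\big)c^2|x|^3 .
\]
Taylor's formula for $e^y$, together with $1+y+\frac12y^2>0$, gives
\[
e^y1_{\{c|x|\leq\eta\}}-\tfrac16e^{\theta\eta}|y|^3
\leq1+y+\tfrac12y^2\leq e^y+\tfrac16|y|^3 .
\]
Therefore, for all real $x$,
\[
e^{\theta h(x)}1_{\{c|x|\leq\eta\}}-Kc^2|x|^3\leq q(x)
\leq e^{\theta h(x)}+Kc^2|x|^3 .
\]
Since $q$ is quadratic, $Eq(X_j)=Eq(G_j)$. So the left side in the lemma
is at most $Ee^{\theta h(G_j)}+2MKc^2$. Finally,
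$Ee^{\theta h(G_j)}\geq1+\theta Eh(G_j)\geq1-\theta c^2/2\geq1/2$.
\end{proof}

\begin{lemma}[Maurey and Pisier \cite{Pisier}]\label{L2}
If $H\in C^1(\RR^n)$ and $|\nabla H|\leq L$, then
$Ee^{\theta(H(G)-EH(G))}\leq e^{2\theta^2L^2}$ for all real $\theta$.
\end{lemma}

\begin{proof}
Let $G'$ be an independent copy of $G$, and put $Z_t=G\sin t+G'\cos t$.
For each $t$, $Z_t$ and its derivative $\dot Z_t$ are independent standard
normal vectors. Also
$H(G)-H(G')=\int_0^{\pi/2}\langle\nabla H(Z_t),\dot Z_t\rangle\,dt$. By
Jensen's inequality, first in $G'$ and then in $t$,
\[
Ee^{\theta(H(G)-EH(G))}\leq\frac2\pi\int_0^{\pi/2}
E\exp\Big(\frac{\pi\theta}2\langle\nabla H(Z_t),\dot Z_t\rangle\Big)dt
\leq e^{\pi^2\theta^2L^2/8}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Fix $\eta>0$ and $f\in C_c^\infty(\RR^d)$ whose derivatives of orders
$1,2,3$ along unit vectors are bounded by $1$ in absolute value. Take $n$
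so large that $\eps_n\leq1$, and put
\[
H_n(x)=\frac1{r_n}\sum_{k=1}^{r_n}f\Big(\sum_{j=1}^nu_{k,j}^{(n)}x_j\Big),
\qquad c_j=\Big(\frac1{r_n}\sum_{k=1}^{r_n}|u_{k,j}^{(n)}|^2\Big)^{1/2}.
\]
Then $c_j\leq\beta_n$ and $\sum_jc_j^2\leq d(1+\eps_n)\leq2d$. The chain
rule, the Cauchy--Schwarz inequality and \eqref{norm} give
\[
|\partial_jH_n|\leq c_j,\quad |\partial_j^2H_n|\leq c_j^2,\quad
|\partial_j^3H_n|\leq\alpha_nc_j^2,\quad
|\nabla H_n|^2\leq\frac{\|\mU^{(n)}\|^2}{r_n}\leq d\gamma_n .
\]
Each vector $\sum_ju_{k,j}^{(n)}G_j$ is centered normal, with covariance
within $\eps_n$ of $\mI$ entrywise. Hence $a_n=EH_n(G)$ tends to
$\int f\,d\nu$, where $\nu$ is the standard normal law on $\RR^d$.

Let $\Omega_n=\{\max_{j\leq n}c_j|X_j|\leq\eta\}$, and suppose that
$\theta\geq1$ and $\theta\beta_n^2\leq1$. For $0\leq j\leq n$ put
\[
Q_j=E\Big(e^{\theta H_n(X_1,\dots,X_j,G_{j+1},\dots,G_n)}
\prod_{i\leq j}1_{\{c_i|X_i|\leq\eta\}}\Big).
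\]
Lemma \ref{L1}, applied conditionally on all coordinates but the $j$-th,
gives $Q_j\leq(1+4MKc_j^2)Q_{j-1}$ with
$K=\theta\alpha_n+\theta^3\beta_ne^{\theta\eta}$. So
$Q_n\leq e^{8dMK}Q_0$. By Lemma \ref{L2},
$Q_0\leq e^{\theta a_n+2d\theta^2\gamma_n}$. Markov's inequality, used for
both $f$ and $-f$, now yields
\begin{multline}\label{key}
P\big(\{|H_n(X)-a_n|>8\eta\}\cap\Omega_n\big)\\
\leq2\exp\big(-8\theta\eta+8dM(\theta\alpha_n+\theta^3\beta_ne^{\theta\eta})
+2d\theta^2\gamma_n\big).
\end{multline}

For (i), keep $\theta$ fixed. The right side of \eqref{key} tends to
$2e^{-8\theta\eta}$, while
$P(\Omega_n^c)\leq M\eta^{-3}\sum_jc_j^3\leq2dM\eta^{-3}\beta_n\to0$. As
$\theta$ and $\eta$ are arbitrary, $H_n(X)\to\int f\,d\nu$ in probability.

For (ii), take $\theta=(\log n)/(4\eta)$. By \eqref{B},
$n\beta_n^3\leq\sum_jb_j^3$, so $\beta_n=O(n^{-1/3})$. Hence
$\theta\beta_n^2\to0$ and
$\theta^3\beta_ne^{\theta\eta}=O(n^{-1/12}\log^3n)$. The terms
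$\theta\alpha_n$ and $\theta^2\gamma_n$ are $o(\log n)$, the latter by
\eqref{A}. So the right side of \eqref{key} is $n^{-2+o(1)}$, which is
summable. Moreover,
\[
\sum_jP(b_j|X_j|>\eta)\leq M\eta^{-3}\sum_jb_j^3<\infty,
\]
so almost surely $b_j|X_j|\leq\eta$ for all but finitely many $j$. Since
$c_j\leq b_n\leq b_j$ for $j\leq n$, and $b_n\to0$, almost surely
$\Omega_n$ occurs for all large $n$. By the Borel--Cantelli lemma,
$\limsup_n|H_n(X)-a_n|\leq8\eta$ almost surely. Thus
$H_n(X)\to\int f\,d\nu$ almost surely.

Finally, $H_n(X)=\int f\,dF_n$. Let $f$ run through a countable family of
such functions whose span is dense in $C_0(\RR^d)$. Convergence of all
these integrals implies weak convergence to $\nu$. It therefore implies
$D_n\to0$, because the CDF of $\nu$ is continuous. This proves (ii). For
(i), the same reasoning applies along a subsequence of any given
subsequence, chosen by a diagonal argument so that all the integrals
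converge almost surely.
\end{proof}

\subsection{Proof of Propositions \ref{P1} and \ref{P2}}
Both examples are built from the Hartley matrix
\[
\mW_\ell=\ell^{-1/2}\big[\cos(2\pi jk/\ell)+\sin(2\pi jk/\ell)\big]_{k,j=1}^\ell .
\]
It is orthogonal, since
$(\cos s+\sin s)(\cos t+\sin t)=\cos(s-t)+\sin(s+t)$. Its entries are at
most $\sqrt{2/\ell}$ in absolute value, and every entry of its last column
equals $\ell^{-1/2}$.

\begin{proof}[Proof of Proposition \ref{P1}]
The weights for $n=1$ are immaterial. For $n\geq2$ put
$\ell=\lceil n^{3/4}\rceil$, so that $2r_n\leq\ell\leq n$. Let the last
$\ell$ columns of $\mU^{(n)}$ be formed by the first $dr_n$ rows of
$\mW_\ell$, and let the other columns be zero. Then $\eps_n=0$ and
$\alpha_n\leq2n^{-3/8}$. This gives \eqref{BB}, \eqref{B} and
$\gamma_n\log n=O(1)$.

For $n=m^4$ with $m\geq2$, consider the event that the first coordinates
of $S_{n,1},\dots,S_{n,r_n}$ are all positive. These coordinates are
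i.i.d.\ $N(0,1)$, so the event has probability $2^{-r_n}\geq1/(2m)$. It
depends only on the $X_j$ with $m^4-m^3<j\leq m^4$, and these ranges are
disjoint for different $m$. By the second Borel--Cantelli lemma, almost
surely infinitely many of the events occur. On each of them $F_n(0)=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
Form $\mU^{(n)}$ from $\mW_n$ by changing every entry of the last column
to $b_n$. Every entry of $\mU^{(n)}(\mU^{(n)})^T-\mI$ then equals
$b_n^2-1/n$. Hence $\gamma_n=b_n^2$, $\beta_n=b_n$ and
$\alpha_n\leq\sqrt2\,b_n$, which gives \eqref{BB} and \eqref{A}.

Let the $X_j$ be independent and symmetric, with $|X_j|$ equal to $1/b_j$,
$1$ and $0$ with probabilities $b_j^3$, $1-b_j$ and $b_j-b_j^3$. Then
$EX_j^2=1$, $E|X_j|^3\leq2$, and
\begin{equation}\label{div}
\sum_nP(b_nX_n\geq1)=\infty .
\end{equation}
If $b_n=n^{-1/4}$, then \eqref{div} also holds for any i.i.d.\ sequence
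that satisfies \eqref{X} and has $E(X_1^+)^4=\infty$.

Let $F_n^0$ be the empirical CDF obtained when the last column is changed
to zero instead. Those weights have $\gamma_n=2/n$ and
$\alpha_n\leq\sqrt{2/n}$, so $F_n^0(-1)\to\Phi(-1)$ almost surely by
Theorem \ref{T1}(ii). But $F_n(0)=F_n^0(-b_nX_n)$. By \eqref{div} and the
second Borel--Cantelli lemma, almost surely $F_n(0)\leq F_n^0(-1)$ for
infinitely many $n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BB06}
{\sc Bercu, B., and Bryc, W.}
Asymptotic results for empirical measures of weighted sums of independent
random variables. arXiv:math/0607687, version of July 2006.

\bibitem{BB07}
{\sc Bercu, B., and Bryc, W.}
Asymptotic results for empirical measures of weighted sums of independent
random variables. {\em Electron. Commun. Probab. 12} (2007), 184--199.

\bibitem{BB22}
{\sc Bercu, B., and Bryc, W.}
Erratum: Asymptotic results for empirical measures of weighted sums of
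independent random variables. {\em Electron. Commun. Probab. 27} (2022),
doi:10.1214/22-ECP464.

\bibitem{BM}
{\sc Bose, A., and Mitra, J.}
Limiting spectral distribution of a special circulant.
{\em Statist. Probab. Lett. 60} (2002), 111--120.

\bibitem{Chatterjee}
{\sc Chatterjee, S.}
A simple invariance theorem. arXiv:math/0508213, 2005.

\bibitem{CH}
{\sc Chen, Z.-G., and Hannan, E. J.}
The distribution of periodogram ordinates.
{\em J. Time Ser. Anal. 1} (1980), 73--82.

\bibitem{EL}
{\sc Eichelsbacher, P., and L\"owe, M.}
Lindeberg's method for moderate deviations and random summation.
arXiv:1705.03837, 2017.

\bibitem{FL}
{\sc Freedman, D., and Lane, D.}
The empirical distribution of Fourier coefficients.
{\em Ann. Statist. 8} (1980), 1244--1251.

\bibitem{FN}
{\sc Fuk, D. Kh., and Nagaev, S. V.}
Probability inequalities for sums of independent random variables.
{\em Theory Probab. Appl. 16} (1971), 643--660.

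\bibitem{KM}
{\sc Kokoszka, P., and Mikosch, T.}
The periodogram at the Fourier frequencies.
{\em Stochastic Process. Appl. 86} (2000), 49--79.

\bibitem{Lyons}
{\sc Lyons, R.}
Strong laws of large numbers for weakly correlated random variables.
{\em Michigan Math. J. 35} (1988), 353--359.

\bibitem{MMS}
{\sc Massey, A., Miller, S. J., and Sinsheimer, J.}
Distribution of eigenvalues of real symmetric palindromic Toeplitz
matrices and circulant matrices.
{\em J. Theoret. Probab. 20} (2007), 637--662.

\bibitem{Meckes}
{\sc Meckes, M. W.}
Some results on random circulant matrices. arXiv:0902.2472, 2009.

\bibitem{Pisier}
{\sc Pisier, G.}
Probabilistic methods in the geometry of Banach spaces. In
{\em Probability and Analysis (Varenna, 1985)}, vol.~1206 of
{\em Lecture Notes in Math.} Springer, Berlin, 1986, pp.~167--241.

\end{thebibliography}
\end{document}
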